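# A Short Proof of the Convergence of ProxQP with Bounded Iterates

Claude

*Autonomous unpublished manuscript*

***Abstract*—ProxQP is a proximal augmented Lagrangian method for convex quadratic programs (QPs) that accepts or rejects each multiplier estimate according to a feasibility test. Bambade et al. proved that the version with equal primal and dual proximal parameters converges to a primal-dual solution, provided that the QP has a solution and the iterates are bounded. We give a short proof of this theorem, with the same hypotheses, parameter ranges and inexactness criterion. It rests on one Lyapunov function, which contracts at every accepted iteration. This contraction is used both to show that rejections stop and to show that the iterates converge, and it also gives an R-linear rate. Apart from the optimality conditions, the only result quoted in the proof is Hoffman's bound for linear systems.**

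***Index Terms*—Quadratic Programming, Augmented Lagrangian, Error Bounds**

## I. INTRODUCTION

Many controllers and planners in robotics repeatedly solve problems of the form

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Hx+g^\top x\quad\text{s.t.}\quad Cx\le u, \tag{QP}$$

with $H$ symmetric positive semi-definite, $g\in\mathbb R^n$, $C\in\mathbb R^{m\times n}$ and $u\in\mathbb R^m$. The ProxQP solver of Bambade et al. [1] was designed for this task. It takes inexact proximal steps and schedules its parameters by the bound-constrained Lagrangian (BCL) rule of Conn, Gould and Toint [3]. Its main guarantee, [1, Theorem 1], states that the iterates of [1, Algorithm 2] converge to a primal-dual solution when (QP) has a solution and the iterates are bounded.

The difficulty comes from the rejected iterations. A rejection keeps the new primal point but discards the new multiplier, so it is not a proximal step. It also resets the inner tolerance, so the errors are not known in advance to be summable.

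This note makes two contributions, both under the hypotheses of that theorem:

- ↪ We prove the theorem through a single quantity, a weighted sum of the distance to the solution set and the inner tolerance. The proof uses no exact proximal point, no convergence theorem for proximal methods, and no lemma from [1]–[3].
- ↪ We obtain R-linear convergence from the same computation.

Section II collects two classical facts about the optimality conditions. Section III states the algorithm and proves the theorem. Section IV identifies the ideas taken from earlier work and the limits of our comparison with the original proof.

## II. BACKGROUND

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[\cdot]_+$ for the componentwise positive part. Constants hidden in $O(\cdot)$ do not depend on the iteration index.

### B. Optimality conditions

Let $S$ be the closed set of pairs $(x,z)$ satisfying

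$$Hx+g+C^\top z=0,\qquad z\ge0,\qquad Cx\le u,\qquad z^\top(u-Cx)=0. \tag{KKT}$$

These are the primal-dual solutions, and $S\neq\emptyset$ exactly when (QP) has a solution. We write $d(\cdot)$ for the distance to $S$.

Call $t=(t_x,t_z)$ a *residual* of $y=(x,z)$ if, for some $s\in\mathbb R^m$,

$$t_x=Hx+g+C^\top z,\qquad t_z=u-Cx-s,\qquad z\ge0,\quad s\ge0,\quad z^\top s=0. \tag{1}$$

**Monotonicity.** Let $w^\star=(x^\star,z^\star)\in S$ and $s^\star=u-Cx^\star$. Subtracting (KKT) from (1) gives

$$\langle t,y-w^\star\rangle=(x-x^\star)^\top H(x-x^\star)+s^\top z^\star+z^\top s^\star\ge0. \tag{2}$$

### C. Error bound

Hoffman's bound [4] is the following statement. If a finite system of linear equations and inequalities has a nonempty solution set $P$, there is a constant $h$ such that $\operatorname{dist}(y,P)\le h\,v(y)$ for all $y$, where $v(y)$ is the largest violation of a relation of the system at $y$.

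The next lemma is a known consequence [5], [10], which we prove for completeness.

**Lemma 1.** *Let $S\ne\emptyset$ and let $B\subset\mathbb R^{n+m}$ be compact. There is $\sigma>0$ such that $\sigma\,d(y)\le\|t\|$ for every $y\in B$ and every residual $t$ of $y$.*

*Proof.* For $I\subset\{1,\dots,m\}$, consider the linear system obtained from (KKT) by replacing its last condition with $(Cx)_i=u_i$ for $i\in I$ and $z_i=0$ for $i\notin I$. Let $S_I\subset S$ be its solution set and $v_I$ its largest violation.

There is a constant $h_I$ with $d\le h_Iv_I$ on $B$. If $S_I\neq\emptyset$, this follows from Hoffman's bound. If $S_I=\emptyset$, it holds because $v_I$ is continuous and positive on the compact set $B$.

For $y=(x,z)$ with residual $t$, take $I=\{i:z_i>0\}$. Then (1) gives $v_I(y)\le\|t\|$. As there are finitely many sets $I$, the lemma follows. □

## III. PROXQP

### A. The algorithm

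We restate [1, Algorithm 2]. Our $\eta_k$, $a$ and $b$ are denoted there by $\epsilon^k_{\rm bcl}$, $\alpha_{\rm bcl}$ and $\beta_{\rm bcl}$.

> **Algorithm 1: ProxQP (the version analyzed in [1])**
>
> **Inputs:** $x^0,z^0$; $\ \epsilon_0,\eta_0>0$; $\ \mu_0,\mu_f,\alpha,b\in(0,1)$; $\ a\in(0,\frac12)$ with $a+b<1$; $\ k_{\max}\in\mathbb N\cup\{+\infty\}$.
>
> **For** $k=0,1,\dots$, choose any $(x^{k+1},\hat z^{k+1})$ such that
>
> $$\|Hx^{k+1}+g+C^\top\hat z^{k+1}+\mu_k(x^{k+1}-x^k)\|_\infty\le\epsilon_k, \tag{3a}$$
>
> $$\|[q^k]_+-\alpha\mu_k\hat z^{k+1}\|_\infty\le\epsilon_k, \tag{3b}$$
>
> where $q^k=Cx^{k+1}-u+\mu_k(z^k+(\alpha-1)\hat z^{k+1})$. Set $p_k=\|[Cx^{k+1}-u]_+\|_\infty$.
>
> - If $p_k\le\eta_k$ or $k\ge k_{\max}$, **accept**: $\ z^{k+1}=\hat z^{k+1}$, $\ \mu_{k+1}=\mu_k$, $\ \epsilon_{k+1}=\epsilon_k\mu_k$, $\ \eta_{k+1}=\eta_k\mu_k^{\,b}$.
> - Otherwise, **reject**: $\ z^{k+1}=z^k$, $\ \mu_{k+1}=\mu_f\mu_k$, $\ \epsilon_{k+1}=\epsilon_0\mu_{k+1}$, $\ \eta_{k+1}=\eta_0\mu_{k+1}^{\,a}$.

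Write $w^k=(x^k,z^k)$ and $\delta_k=\epsilon_k/\mu_k$. An acceptance gives $\delta_{k+1}=\mu_k\delta_k$, and a rejection gives $\delta_{k+1}=\epsilon_0$. Hence $\delta_k\le\delta_0$ and $\mu_k\le\mu_0<1$ for all $k$.

### B. Convergence properties

**Assumption 1.** *Problem* (QP) *has a solution.*

**Assumption 2.** *The sequence $\{w^k\}$ is bounded.*

**Theorem 1** (Convergence of ProxQP)**.** *Under Assumptions 1 and 2, Algorithm 1 rejects only finitely many iterations, and $\{w^k\}$ converges R-linearly to a point of $S$.*

*Proof.* See Section III-C. □

**Remark 1** (On the statement)**.** Theorem 1 contains [1, Theorem 1], including the case $k_{\max}=+\infty$, and shows that $\mu_k$ is eventually constant. No bound is assumed on the discarded multipliers. The first assumption of [1] is worded as feasibility where it is introduced, and as existence of a solution in the theorem. Section III-D shows that the two readings are equivalent under Assumption 2.

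### C. Proof of Theorem 1

The estimate $\hat z^{k+1}$ may have negative entries, so we first replace it by a nearby multiplier that satisfies (1). Let $c=\sqrt n+(1+\|C\|)\sqrt m/\alpha$.

**Lemma 2.** *For every $k$ there is a point $y^k=(x^{k+1},\tilde z^k)$ with a residual $t^k$ such that $p_k\le\|t^k_z\|$ and, setting $r^k=t^k+\mu_k(y^k-w^k)$,*

$$\|\tilde z^k-\hat z^{k+1}\|\le c\delta_k,\qquad\|r^k\|\le c\delta_k,\qquad\|r_z^k\|\le c\mu_k\delta_k. \tag{4}$$

*Proof.* Take $\tilde z^k=[q^k]_+/(\alpha\mu_k)$ and $s=[-q^k]_+$. These vectors are nonnegative and orthogonal, so (1) defines a residual $t^k$. Since $Cx^{k+1}-u\le-t^k_z$, we have $p_k\le\|t_z^k\|$.

By (3b), the difference $e=\tilde z^k-\hat z^{k+1}$ satisfies $\|e\|_\infty\le\delta_k/\alpha$. Let $e'$ be the vector inside the norm in (3a), so that $\|e'\|_\infty\le\epsilon_k\le\delta_k$. Substituting $s=\alpha\mu_k\tilde z^k-q^k$ into (1) gives

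$$r^k_x=e'+C^\top e,\qquad r^k_z=(1-\alpha)\mu_ke,$$

and (4) follows. □

The next estimate will handle the iteration that immediately follows a rejection.

**Lemma 3.** *If* (QP) *is feasible and Assumption 2 holds, then $p_k=O(\sqrt{\mu_k})$.*

*Proof.* The sequence $t_x^k=r^k_x-\mu_k(x^{k+1}-x^k)$ is bounded, hence so is $C^\top\tilde z^k=t^k_x-Hx^{k+1}-g$. For a fixed feasible point $\bar x$, (1) gives

$$-\langle\tilde z^k,t^k_z\rangle=\langle\tilde z^k,Cx^{k+1}-u\rangle\le\langle C^\top\tilde z^k,x^{k+1}-\bar x\rangle=O(1).$$

Also, $t^k_z+\mu_k\tilde z^k=r^k_z+\mu_kz^k=O(\mu_k)$ by (4). Therefore

$$p_k^2\le\|t_z^k\|^2\le\|t^k_z+\mu_k\tilde z^k\|^2-2\mu_k\langle\tilde z^k,t^k_z\rangle\le O(\mu_k).\qquad\square$$

**The Lyapunov function.** From here to the end of this subsection, Assumptions 1 and 2 hold. Let $B$ be a closed ball containing every point within distance $c\delta_0$ of an iterate. Take $\sigma$ from Lemma 1, and decrease it if necessary so that $\mu_0^2+\sigma^2<1$. Define

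$$\nu_k=\sqrt{\mu_k^2+\sigma^2}\le\nu_0<1,\qquad L=\frac{2c}{1-\nu_0},\qquad V_k=\mu_k\,d(w^k)+L\delta_k .$$

The sequence $\{V_k\}$ is bounded.

**Lemma 4.** *For every $k$ we have $p_k\le\|t^k\|\le V_k$. If iteration $k$ is accepted, then*

$$V_{k+1}\le\frac{\mu_k}{\nu_k}\,V_k. \tag{5}$$

*Proof.* Let $w^\star$ be a point of $S$ nearest to $w^k$. By (2) and (4),

$$\begin{aligned}\|t^k\|^2+\mu_k^2\,d(y^k)^2&\le\|t^k+\mu_k(y^k-w^\star)\|^2\\&=\|r^k+\mu_k(w^k-w^\star)\|^2\le\big(\mu_kd(w^k)+c\delta_k\big)^2.\end{aligned} \tag{6}$$

Together with Lemma 2 and $L\ge c$, this proves the first claim.

If iteration $k$ is accepted, then $\|w^{k+1}-y^k\|\le c\delta_k$, so $y^k\in B$. By Lemma 1, the left-hand side of (6) is at least $\nu_k^2d(y^k)^2$. Thus $\nu_kd(w^{k+1})\le\mu_kd(w^k)+2c\delta_k$, and

$$V_{k+1}=\mu_k\big(d(w^{k+1})+L\delta_k\big)\le\frac{\mu_k}{\nu_k}\big(\mu_kd(w^k)+(2c+\nu_kL)\delta_k\big).$$

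Since $2c+\nu_kL\le L$, this is at most $(\mu_k/\nu_k)V_k$. □

The factor in (5) is smaller than both $\mu_k/\sigma$ and $1$. The first bound stops the rejections, and the second gives convergence.

**Rejections stop.** By Lemma 3, we can fix $M>0$ with $V_k\le M$ and $p_k\le M\sqrt{\mu_k}$ for all $k$. Suppose there are infinitely many rejections, so that $\mu_k\to0$. Because $a<\frac12$ and $a+b<1$, there is a rejected iteration $K-1$ for which $\mu=\mu_K$ satisfies

$$M\mu^{1/2}\le\eta_0\mu^a,\qquad \mu/\sigma\le\min\{1,\eta_0/M\}\,\mu^{a+b}.$$

Iteration $K$ is accepted, since $p_K\le M\mu^{1/2}\le\eta_0\mu^a=\eta_K$. If $j\ge1$ and iterations $K,\dots,K+j-1$ are accepted, Lemma 4 gives

$$p_{K+j}\le V_{K+j}\le M(\mu/\sigma)^j\le\eta_0\,\mu^{j(a+b)}\le\eta_0\,\mu^{a+jb}=\eta_{K+j},$$

so iteration $K+j$ is accepted too. By induction there is no further rejection, a contradiction.

**The iterates converge.** For all large $k$, the iteration is accepted and $\mu_k$ equals a constant $\mu>0$. By (5), $V_k=O(\theta^k)$ with $\theta=\mu/\sqrt{\mu^2+\sigma^2}<1$. Since $\mu(y^k-w^k)=r^k-t^k$, we get

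$$\mu\|w^{k+1}-w^k\|\le\mu\|w^{k+1}-y^k\|+\|r^k\|+\|t^k\|\le2c\delta_k+V_k\le2V_k .$$

Hence $\{w^k\}$ has a limit $w^\infty$, and $\|w^k-w^\infty\|=O(\theta^k)$. Finally, $d(w^k)\le V_k/\mu\to0$ and $S$ is closed, so $w^\infty\in S$. This proves Theorem 1. □

### D. Feasible QPs

This subsection is needed only for the weaker reading of Assumption 1 mentioned in Remark 1.

**Proposition 1.** *If* (QP) *is feasible and Assumption 2 holds, then* (QP) *has a solution.*

*Proof.* Suppose it has none. A quadratic function bounded below on a nonempty polyhedron attains its infimum there [6], so (QP) is unbounded below. By weak duality, the system $Hx+g+C^\top z=0$, $z\ge0$ has no solution. Farkas' lemma then gives a vector $\xi$ with $H\xi=0$, $C\xi\le0$ and $g^\top\xi=-1$. Hence $\xi^\top t_x^k\le-1$, and Lemma 2 yields

$$\mu_k\,\xi^\top(x^{k+1}-x^k)\ge1-c\|\xi\|\delta_k. \tag{7}$$

If there are finitely many rejections, then $\mu_k$ is eventually constant and $\delta_k\to0$. So (7) forces $\xi^\top x^k\to+\infty$, contrary to Assumption 2.

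Otherwise $\mu_k\to0$, and the left-hand side of (7) tends to $0$. By Lemma 3 and $a<\frac12$, every sufficiently late rejection is followed by an acceptance. Along the accepted indices, $\delta_{k+1}\le\mu_k\delta_0\to0$. The right-hand side of (7) therefore tends to $1$ along a subsequence, again a contradiction. □

## IV. RELATED WORK

### A. BCL methods

The closest work is [1], to which the algorithm and its convergence theorem are due. So is the observation that the penalty parameter is eventually constant [1, Lemma 1]. The idea of showing that infeasibility decreases faster than the acceptance threshold once the penalty parameter is small goes back to Conn, Gould and Toint [3], who use it for nonlinear programs under regularity assumptions. Lemma 3 is a version of the usual infeasibility estimate for a quadratic penalty.

The original proof is deferred to the companion report [2], which we were unable to consult. We therefore cannot compare the two proofs line by line, or rule out that they share individual steps. As described in [1, Section III-B], that analysis adapts the BCL theory of [3] and draws on the theory of the proximal method of multipliers [8]. The proof above needs no result from either: inequality (5) takes the place of both.

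### B. Proximal point methods

Inequality (6) is an inexact form of Rockafellar's basic proximal inequality [7]. Combining it with an error bound to obtain the factor $\mu/\sqrt{\mu^2+\sigma^2}$ is due to Rockafellar [7] for a unique solution, and to Luque [9] in general. Applying Hoffman's bound piece by piece, as in Lemma 1, is Robinson's argument [5]. Li, Sun and Toh [10] derive the same factor from an error bound valid within any fixed distance of the solution set. Measuring inexactness through a point and one of its residuals is also classical [7], [11].

These analyses do not include rejected multipliers, and neither do those of the related convex QP solvers QPALM [12] and QPDO [13]. The rate estimates in [7], [9], [10] also use an error criterion relative to the step length, which (3a)–(3b) do not impose. What the present proof adds is to round the multiplier as in Lemma 2 and to include the tolerance in $V_k$. The errors are then absorbed into one contraction, valid at every accepted iteration whatever the value of $\mu_k$.

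## V. CONCLUSION

For a solvable convex QP and bounded iterates, the convergence of the analyzed version of ProxQP follows from one contraction inequality and a square-root bound on infeasibility, and the convergence is R-linear. The square-root bound and $a<\frac12$ ensure that the first test after a late rejection is passed. The contraction and $a+b<1$ ensure that all later tests are passed. Like [1, Theorem 1], the result keeps the boundedness assumption and does not cover the practical variant with a fixed primal proximal parameter.
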